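\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\uidim}{\mathrm{UIDim}}
\newcommand{\fail}{\mathrm{Fail}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Independence Threshold for\\ Random Sets of Bounded UI Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every subject of a population is colored red with a fixed probability $p\in(0,1)$, and a set is then picked from a family of UI dimension at most $d$. Segal-Halevi and Hassidim showed that, for independent colors, with high probability every member of large size $t$ has imbalance below $d\sqrt{t\ln t}$. We determine how far their independence assumption can be weakened: $k$-wise independence guarantees this conclusion if and only if $k\geq\max(4,2d)$. For each $d\geq2$ we construct a family and a $(2d-1)$-wise independent coloring under which, almost surely, the bound fails infinitely often. With one more degree of independence, the expected largest imbalance among the members of size at most $t$ drops to $O_d(\sqrt t)$. Standard chaining needs $(2d+2)$-wise independence for this; we gain the difference from a new decomposition of families of bounded UI dimension. For all fixed $d$ and $k$, we find the worst-case failure probability up to constant factors.
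\end{abstract}

\section{Introduction}
A large experiment does not always toss a fresh coin for every subject. Often a short random seed selects a hash function, and the hash of a subject's name decides whether the subject enters the sample. Any few of these decisions are independent, but all of them together are not. We ask whether such a sample is still balanced on a sub-population that is chosen after the sample is seen.

We use the model of Segal-Halevi and Hassidim \cite{SH}. Let $O$ be a finite or countable population, and fix $p\in(0,1)$. A random coloring is \emph{$k$-wise independent} if every subject is red with probability $p$ and the colors of any $k$ or fewer subjects are independent. For a finite set $h$ with red part $h^R$, put
\[
S(h):=|h^R|-p|h|.
\]
The \emph{imbalance} of $h$ is $|S(h)|$. The sub-population is taken from a family $H$ of finite sets. The \emph{trace} of $H$ on a set $Y$ is $H\cap Y:=\{h\cap Y: h\in H\}$. The \emph{UI dimension} $\uidim(H)$ is the least integer $d\geq1$ such that no trace has more than $(j+1)^{d-1}$ members of size $j$, for any $j$.

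The Random-set Sampling Lemma of \cite{SH} implies that, if $\uidim(H)\le d$ and all colors are independent, then the event
\begin{equation}\label{eq:bad}
\text{some $h\in H$ with $|h|\geq t$ has }\ |S(h)|\geq d\sqrt{|h|\ln|h|}
\end{equation}
has probability $O(1/t)$. For limited independence, existing methods cover two ends of the range.
\begin{itemize}
\item If $k\leq3$, then even a family ordered by containment can have an imbalance of order $\sqrt t\,\ln t$ \cite{Nar}.
\item A trace on $m$ subjects has $O(m^d)$ members, and this exponent is attained by unions of $d$ chains. Chaining with $k$-th moments therefore gives imbalance $O(\sqrt t)$ when $k\geq 2d+2$. At $k=2d$ the chaining sum diverges, and the resulting bound is too weak to exclude \eqref{eq:bad}.
\end{itemize}
Our goal is to locate the transition. Let $\fail_{d,k}(t)$ be the supremum of the probability of \eqref{eq:bad}, over all populations, all families with $\uidim(H)\leq d$, and all $k$-wise independent colorings. Throughout, $C$ and $c$ denote positive constants that depend only on $d,k,p$ and may change from line to line. We write ``w.p.\ $x$'' when the probability is $x$ or more.

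\begin{theorem}\label{thm:main}
Let $d,k\geq1$ and $t\geq2$. If $k<\max(4,2d)$, then $\fail_{d,k}(t)=1$. Otherwise,
\[
c\,(\ln t)^{1-\lfloor k/2\rfloor}\ \leq\ \fail_{d,k}(t)\ \leq\ C\,(\ln t)^{1-\lfloor k/2\rfloor}.
\]
\end{theorem}

The theorem rests on a construction and on a matching upper bound.

\begin{theorem}\label{thm:lower}
Let $d\geq2$.
\begin{itemize}
\item[(a)] For all large $n$ and all $1\leq y\leq\ln n$, there are a family $H$ on $n$ subjects with $\uidim(H)\leq d$ and a $(2d-1)$-wise independent coloring such that
\[
\text{w.p. } c\,y^{-(2d-2)}:\qquad \max_{h\in H}|S(h)|\geq c\,y\sqrt n\,(\ln n)^{\frac12-\frac1{2d-2}}.
\]
\item[(b)] There are a family $H$ on a countable population with $\uidim(H)\leq d$ and a $(2d-1)$-wise independent coloring such that, almost surely, there are arbitrarily large $h\in H$ with
\[
|S(h)|\geq c\sqrt{|h|\ln|h|}\;(\ln\ln|h|)^{\frac1{2d-2}}.
\]
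\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $d\geq2$ and $\uidim(H)\leq d$. For every $2d$-wise independent coloring and every $t\geq1$,
\[
\E\max_{h\in H,\ |h|\leq t}|S(h)|^{2d}\leq C\,t^d.
\]
\end{theorem}

The construction (Sections \ref{sec:gauss}--\ref{sec:lower}) uses the supports of a linear code modulo a power of two. These supports are the leaves of a tree. We plant a bias at every level of one random path, and then cancel all its effects on the low moments. The upper bound (Section \ref{sec:upper}) uses the feature that sets the UI dimension apart from the VC dimension: it counts the sets of each \emph{exact} size. The same argument improves, by a power of the population size, the discrepancy bound that Matou\v{s}ek's theorem gives for these families (Corollary \ref{cor:disc}).

\section{From Gaussian moments to colorings}\label{sec:gauss}
It is convenient to build the bad colorings in Gaussian space, where the coordinates can be rotated.

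\begin{definition}
A random vector in $\R^M$ is \textbf{$k$-Gaussian} if its moments of degree at most $k$ equal those of a standard Gaussian vector $G$.
\end{definition}

This property does not depend on the orthonormal basis. For a multi-index $\alpha$, let $\He_\alpha$ be the corresponding product of monic Hermite polynomials. These polynomials are orthogonal, with $\E\,\He_\alpha(G)^2=\alpha!$ and $\E\,\He_\alpha(G+z)=z^\alpha$. A vector $W$ is $k$-Gaussian if and only if $\E\,\He_\alpha(W)=0$ whenever $1\leq|\alpha|\leq k$.

By hypercontractivity \cite[Chapters 9--11]{OD}, a polynomial $P$ of degree at most $k$ in any number of independent standard Gaussians, or of independent Bernoulli($p$) variables, satisfies $\|P\|_4\leq C\|P\|_2$. By H\"older's inequality there is then a constant $\kappa=\kappa(k,p)\geq1$ with
\begin{equation}\label{eq:hyper}
\|P\|_2\leq\kappa\|P\|_1.
\end{equation}
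The next lemma is the duality argument of O'Donnell and Zhao \cite{OZ}.

\begin{lemma}[Correction Lemma]\label{lem:corr}
Let $\mathcal V$ be a linear space of square-integrable functions on a probability space, all satisfying \eqref{eq:hyper}. If $\|R\|_2\leq1/\kappa$, then there is a function $f$ with $|f|\leq1$ and $\E[fP]=\E[RP]$ for all $P\in\mathcal V$.
\end{lemma}
\begin{proof}
On $\mathcal V$ we have $|\E[RP]|\leq\|P\|_1$. Extend this functional to $L^1$ by the Hahn--Banach theorem.
\end{proof}

We always take $\mathcal V$ to be the polynomials of degree at most $k$ in the coordinates under consideration.

\begin{lemma}[Transfer Lemma]\label{lem:transfer}
Let $W\in\R^M$ be $k$-Gaussian, with $\E(1+|W|)^{k+1}\leq A$. Let $\mathcal J$ be a family of subsets of $\{1,\dots,M\}$, let $z\geq2$ and $\beta>0$, and suppose that
\[
\text{w.p. }\beta:\qquad\max_{J\in\mathcal J}|\ip{W}{\one_J}|\geq z.
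\]
Take $M$ disjoint groups of $B$ subjects each, where $B\geq CM^{k+2}A^2/\beta^2$. Let $h_J$ be the union of the groups indexed by $J$. Then some $k$-wise independent coloring satisfies
\[
\text{w.p. }\beta/4:\qquad\max_{J\in\mathcal J}|S(h_J)|\geq\tfrac z2\sqrt{p(1-p)B}.
\]
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt{p(1-p)B}\geq1$. Round each coordinate of $W$ to the nearest point of the grid $\{(j-pB)/\sigma: j=0,\dots,B\}$, and call the result $W'$. The grid has spacing $1/\sigma$ and spans $[-c\sqrt B,c\sqrt B]$, so for each coordinate $x$,
\[
|W'_x|\leq1+|W|,\qquad |W'_x-W_x|\leq C(1+|W|)^2/\sqrt B.
\]
By Markov's inequality, $\sum_x|W'_x-W_x|>1$ has probability at most $CMA/\sqrt B\leq\beta/2$. Hence $\max_J|\ip{W'}{\one_J}|\geq z/2$ w.p.\ $\beta/2$. Also, the moments of $W'$ of degree at most $k$ are within $CA/\sqrt B$ of the Gaussian ones.

Let $\nu$ be the law of the vector $(S(\text{group }x)/\sigma)_x$ under a fully independent coloring. Its moments of degree at most $2k$ are within $C/\sqrt B$ of the Gaussian ones. So the orthonormal polynomials $\chi_0,\dots,\chi_k$ of one coordinate converge as $B\to\infty$, and their coefficients are bounded for $B\geq C$. Their products $\chi_\alpha$, $|\alpha|\leq k$, form an orthonormal basis of $\mathcal V$ in $L^2(\nu)$. For $\alpha\neq0$, comparing moments gives $|\E\chi_\alpha(W')|\leq CA/\sqrt B$. Thus
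\[
R:=\sum_{1\leq|\alpha|\leq k}\E[\chi_\alpha(W')]\,\chi_\alpha
\qquad\text{has}\qquad \|R\|_2\leq C(M+1)^{k/2}A/\sqrt B\leq1/\kappa.
\]
Inequality \eqref{eq:hyper} holds under $\nu$, since the coordinates are linear in the colors. Take $f$ from the Correction Lemma. Then $(1-f)\nu$ is a probability measure, and its equal mixture with the law of $W'$ has the same moments of degree at most $k$ as $\nu$.

Draw the numbers of reds in the groups from this mixture, and choose the red subjects uniformly and independently within each group. The probability that $j\leq k$ given subjects are all red is the expectation of a polynomial of degree $j$ in these numbers. It therefore equals its value under $\nu$, which is $p^j$.
\end{proof}

To get exactly $n$ subjects we take $B=\lfloor n/M\rfloor$. The leftover subjects belong to no set and are colored independently. As a warm-up, we derive two known phenomena in the form that we need (compare \cite{BS} and \cite{Nar}). Below, $\varepsilon$ is an independent uniform sign.

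\begin{example}[A single set]\label{ex:single}
Let $k\geq2$, $r=\lfloor k/2\rfloor$, $2\leq y\leq\ln n$ and $M=1$. The $j$-th Hermite moment of $G+\varepsilon y$ is $y^j$ for even $j$ and $0$ for odd $j$. Put $R=\sum_{j=1}^r y^{2j}\He_{2j}/(2j)!$ and $\omega=\kappa\|R\|_2\leq Cy^{2r}$. Let $f$ correspond to $R/\omega$ in the Correction Lemma. Mix the law of $G+\varepsilon y$ with the law that has density $1-f$ relative to $G$, in the ratio $1:\omega$. The result is $k$-Gaussian, has $A\leq Cy^{k+1}$, and has absolute value at least $y$ w.p.\ $cy^{-2r}$. So for large $n$, a set of $n$ subjects has a $k$-wise independent coloring with imbalance at least $cy\sqrt n$ w.p.\ $cy^{-2r}$.\qed
\end{example}

\begin{example}[A chain]\label{ex:chain}
Let $\Theta$ be the $M\times M$ matrix with zero diagonal and $\Theta_{ax}=1/(\pi(a-x))$ for $a\neq x$. By Hilbert's inequality its operator norm is at most $1$. Let $z_a$ be $\sqrt M$ times row $a$, with $a$ uniform. Let $W$ be $\varepsilon z_a$ plus an independent centered Gaussian with covariance $I-\Theta^{\top}\Theta$. Then $W$ is symmetric with identity covariance, so it is $3$-Gaussian, and $A\leq CM^2$.

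The first $a$ entries of $z_a$ sum to at least $\sqrt M(\ln a)/\pi$. So w.p.\ $1/4$, some prefix sum of $W$ has absolute value at least $\sqrt M\ln(M/2)/\pi$. Take $M=\lfloor n^{1/11}\rfloor$. For large $n$ we get a chain on $n$ subjects, which has UI dimension $1$, and a $3$-wise independent coloring with largest imbalance at least $c\sqrt n\ln n$ w.p.\ $1/16$.\qed
\end{example}

\section{Two more rules for the UI dimension}
We add two rules to the three given in \cite{SH}. Write $\Z_m$ for the integers modulo $m$. The \emph{support} of a word is the set of its nonzero coordinates.

\begin{lemma}[Code Rule]\label{lem:code}
Let $O$ be finite, and let $\mathcal C$ be a subgroup of $(\Z_{2^m})^O$ generated by $d\geq1$ words. The supports of the words of $\mathcal C$ form a family of UI dimension at most $d$.
\end{lemma}
\begin{proof}
Deleting coordinates leaves a code with $d$ generators, so every trace is a family of the same kind. Let $\phi(d,j)$ be the largest possible number of supports of size $j$. Then $\phi(d,0)=1$, and $\phi(0,j)=0$ for $j\geq1$.

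Suppose $\mathcal C\neq0$, with generators $w_1,\dots,w_d$. Let $2^e$, $e<m$, be the largest power of two that divides all their entries. We may assume that $w_1(x)$ is an odd multiple of $2^e$ for some $x$. By subtracting multiples of $w_1$, we may also assume that $w_i(x)=0$ for $i\geq2$. If $\sum a_iw_i$ vanishes at $x$, then $2^{m-e}$ divides $a_1$, and so $a_1w_1=0$. Thus the supports that avoid $x$ come from a code with $d-1$ generators. The supports that contain $x$ stay distinct when $x$ is deleted. Hence
\[
\phi(d,j)\leq\phi(d-1,j)+\phi(d,j-1).
\]
It follows that $\phi(1,j)\leq1$, and by induction $\phi(d,j)\leq\sum_{i=0}^j\phi(d-1,i)\leq(j+1)^{d-1}$.
\end{proof}

\begin{lemma}[Stacking Rule]\label{lem:stack}
For $m\geq m_0$, let $O_m$ be disjoint populations with $|O_m|=2^m$, and let $H_m$ be a family on $O_m$ with $\uidim(H_m)\leq d$. There is a family $H$ on $\bigcup O_m$ with $\uidim(H)\leq d$ and the following property. For every coloring and every $m>m_0$, if some member of $H_m$ has imbalance at least $z$, then some member of $H$ of size between $2^{m-1}$ and $2^{m+1}$ has imbalance at least $z/2$.
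\end{lemma}
\begin{proof}
Put $U_m=O_{m_0}\cup\dots\cup O_{m-1}$. Let $H$ consist of the sets $U_m$ and $U_m\cup h$, for $m>m_0$ and $h\in H_m$. The property holds because $S(h)=S(U_m\cup h)-S(U_m)$.

Fix $Y$ and $j$. Each $U_m\cap Y$ is comparable with every member of $H\cap Y$. So if one of these sets has size $j$, it is the only member of that size. Otherwise, all members of size $j$ come from the single $m$ with $|U_m\cap Y|<j<|U_{m+1}\cap Y|$. Their number is at most $(j-|U_m\cap Y|+1)^{d-1}$.
\end{proof}

When we use this rule, the populations $O_m$ are colored independently of each other. This preserves $k$-wise independence.

\section{Unbalanced $(2d-1)$-wise independent colorings}\label{sec:lower}
In this section $K:=d-1\geq1$ and $k:=2K+1$. Fix an integer $L\geq1$. A \emph{node} is a pair $(i,v)$ with \emph{level} $i\in\{L+1,\dots,2L\}$ and $v\in(\Z_{2^i})^K$. We order the nodes as a forest: $(i',v')$ is a \emph{descendant} of $(i,v)$ if $i'\geq i$ and $v'\equiv v\pmod{2^i}$. Every $a\in(\Z_{4^L})^K$ determines a path of nodes $(i,a\bmod2^i)$.

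\begin{lemma}[Hidden-Path Lemma]\label{lem:path}
Let $u_{i,v}$ be orthonormal vectors in $\R^M$, indexed by the nodes. Let $y\geq1$, and put
\[
\lambda=yL^{-1/(2K)},\qquad \lambda_i=\lambda2^{i/2},\qquad z_a=\sum_{i=L+1}^{2L}\lambda_i\,u_{i,\,a\bmod2^i}.
\]
Let $\mu_0$ be the law of $G+\varepsilon z_a$, where $a$ is uniform and $G,\varepsilon,a$ are independent. There is a $k$-Gaussian vector $W$ whose law is at least $cy^{-2K}\mu_0$, and
\[
\E(1+|W|)^{k+1}\leq C(M+y^24^L)^{K+1}.
\]
\end{lemma}
\begin{proof}
Use an orthonormal basis that extends the $u_{i,v}$, so that every node is a coordinate. All densities below are relative to the law of $G$, and all multi-indices have degree at most $k$. We will cancel the Hermite moments of $\mu_0$ by adding probability densities with total weight $O(y^{2K})$.

\emph{The moments of $\mu_0$.} A \emph{pattern} is a sequence $\tau=(\ell_1\geq\dots\geq\ell_{2K})$ in $\{L,\dots,2L\}$ in which the number of entries greater than $L$ is even and positive. The value $L$ serves as a blank. For $w\in(\Z_{2^{\ell_1}})^K$, let $\alpha(\tau,w)$ be the multi-index that counts the nodes $(\ell_m,w\bmod2^{\ell_m})$ with $\ell_m>L$. Distinct pairs $(\tau,w)$ give distinct multi-indices. The moment of $\He_\alpha$ under $\mu_0$ is $\E(\varepsilon z_a)^\alpha$. For $\alpha=\alpha(\tau,w)$ it equals
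\[
m_\tau:=2^{-K\ell_1}\prod_{\ell_m>L}\lambda_{\ell_m},
\]
and for all other $\alpha\neq0$ it vanishes. Since $\lambda_L\geq1$, including blanks in the product can only increase it.

\emph{Short patterns.} Call $\tau$ short if $\ell_{K+1}=L$. Let $R$ be the sum of $m_\tau\He_\alpha/\alpha!$ over all $\alpha=\alpha(\tau,w)$ with $\tau$ short. Then
\[
\|R\|_2^2\leq\sum_{\tau\text{ short}}2^{K\ell_1}m_\tau^2
\leq\lambda^{2K}\sum_{\tau\text{ short}}2^{-\sum_{m\leq K}(\ell_1-\ell_m)}\leq CL\lambda^{2K}=Cy^{2K}.
\]
Apply the Correction Lemma to $R/\omega_0$, with $\omega_0=Cy^K$ large enough. The density $1-f$, taken with weight $\omega_0$, cancels the moments of the short patterns and has no other nonzero moments of positive degree.

\emph{Batches of long patterns.} For the remaining, long, patterns put
\[
D_\tau=2^{K(\ell_1-\ell_{K+1})},\qquad
e(\tau)=\sum_{m=2}^{K}(\ell_1-\ell_m)+\sum_{m=K+2}^{2K}(\ell_{K+1}-\ell_m).
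\]
The formula for $m_\tau$ gives
\begin{equation}\label{eq:long}
\sqrt{D_\tau}\;m_\tau\leq\lambda^{2K}\,2^{(\sum_m\ell_m-K\ell_1-K\ell_{K+1})/2}=\lambda^{2K}2^{-e(\tau)/2}.
\end{equation}
Two long patterns have the same \emph{shape} if they differ by adding one integer to all entries. A pattern shares an entry with fewer than $4K^2$ other patterns of its shape. So each shape splits into at most $4K^2$ \emph{batches}, such that the patterns of a batch have no entries in common. Give each batch the weight $\omega=\kappa^2\lambda^{2K}2^{-e/2}$, where $e$ is the common value of $e(\tau)$.

A shape is determined by $\ell_1-\ell_{K+1}$, which has at most $L$ values, and by the $2K-2$ nonnegative summands of $e$. Hence the total weight of the batches is at most $CL\lambda^{2K}=Cy^{2K}$.

\emph{Cancelling one batch.} For a pattern $\tau$ of the batch and a node $b$ of level $\ell_{K+1}$, define the \emph{block} of $(\tau,b)$ as the set of descendants of $b$ at the levels $\ell_1,\dots,\ell_{K+1}$. The blocks of a batch are pairwise disjoint.

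The node $b$ has $D_\tau$ descendants $(\ell_1,w)$. For each of them write $\alpha(\tau,w)=\alpha'_w+\alpha''$, where $\alpha'_w$ is the part inside the block. Then $|\alpha'_w|\geq K+1$. The part $\alpha''$ sits on proper ancestors of $b$ and does not depend on $w$. It meets no block of the batch, because its levels are entries of $\tau$ smaller than $\ell_{K+1}$.

Apply the Correction Lemma twice: in the coordinates of the block, and in the coordinates of $\alpha''$, respectively to
\[
\frac{\kappa m_\tau}{\omega}\sum_w\frac{\He_{\alpha'_w}}{\alpha'_w!}
\qquad\text{and}\qquad
\frac{\He_{\alpha''}}{\kappa\,\alpha''!}.
\]
Both have norm at most $1/\kappa$, the first by \eqref{eq:long}. Call the resulting functions $f_{\tau,b}$ and $\psi_{\tau,b}$ (the latter is the constant $1/\kappa$ if $\alpha''=0$). Define
\[
\rho:=\prod_{\tau,b}\bigl(1-f_{\tau,b}\,\psi_{\tau,b}\bigr)\geq0.
\]
Expand the product in $\E[\rho\,\He_\alpha]$. Each $f_{\tau,b}$ is orthogonal to all polynomials of degree at most $K$ in its block, and no other factor of $\rho$ depends on that block. A term with two or more of the $f_{\tau,b}$ therefore vanishes, since $|\alpha|\leq2K+1$. The terms with exactly one $f_{\tau,b}$ contribute $-m_\tau/\omega$ if $\alpha=\alpha(\tau,w)$ for a pattern $\tau$ of the batch, and $0$ otherwise. So $\rho$ is a probability density, and with weight $\omega$ it cancels exactly the moments of the batch.

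\emph{The mixture.} Add all the weighted densities to $\mu_0$, and divide by the total mass, which is at most $Cy^{2K}$. The result is $k$-Gaussian and is at least $cy^{-2K}\mu_0$.

Under each added density, every single coordinate has marginal density at most $2$. For $\rho$, this is seen by integrating out all blocks that do not contain the coordinate. So these densities have $\E|W|^{2K+2}\leq CM^{K+1}$. Finally $|z_a|^2\leq2y^24^L$, which gives the stated bound for $\mu_0$.
\end{proof}

It remains to find a family of UI dimension at most $d$ in which each member is correlated with all the vectors along one path.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Index the coordinates by the triples $(i,x,b)$ with $L<i\leq2L$, $x\in(\Z_{4^L})^K$ and $b\in\Z_{4^L}$. Their number is $M=L4^{dL}$. For $a\in(\Z_{4^L})^K$ let
\begin{equation}\label{eq:family}
J_a:=\{(i,x,b):\ \ip ax+b\not\equiv0\pmod{2^i}\}.
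\end{equation}
This is the support of the word $(i,x,b)\mapsto2^{2L-i}(\ip ax+b)$ over $\Z_{4^L}$. These words lie in a code with $K+1=d$ generators, and this stays true when coordinates are repeated or zero coordinates are added. By the Code Rule, the sets $h_{J_a}$ of the Transfer Lemma form a family of UI dimension at most $d$.

For a node $(i,v)$ put $\gamma_i=(2^{1-i}4^{dL})^{-1/2}$, and define
\[
u_{i,v}(i,x,b)=\begin{cases}
\gamma_i&\text{if }\ip vx+b\equiv2^{i-1}\pmod{2^i},\\
-\gamma_i&\text{if }\ip vx+b\equiv0\pmod{2^i},
\end{cases}
\]
with all other coordinates zero. Each case holds for $2^{-i}4^{dL}$ triples, so $u_{i,v}$ is a unit vector. Vectors of different levels have disjoint supports. For $v\neq v'$, summing over $b$ shows that $\ip{u_{i,v}}{u_{i,v'}}$ is proportional to
\[
\#\{x:\ip{v-v'}x\equiv0\}-\#\{x:\ip{v-v'}x\equiv2^{i-1}\},
\]
with congruences modulo $2^i$. The value $\ip{v-v'}x$ is equidistributed on a nonzero subgroup of $\Z_{2^i}$, and every such subgroup contains $2^{i-1}$. So the difference is $0$, and the vectors are orthonormal.

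The set $J_a$ contains all positive coordinates of $u_{i,\,a\bmod2^i}$ and no negative ones. The inner product of this vector with $\one_{J_a}$ is thus $2^{-i/2}\sqrt{M/(2L)}$. Summing along the path,
\[
\ip{z_a}{\one_{J_a}}=\lambda\sqrt{LM/2}=:z.
\]
Since $G$ is symmetric, $|\ip{G+\varepsilon z_a}{\one_{J_a}}|\geq z$ w.p.\ $1/2$. So the vector $W$ of the Hidden-Path Lemma has $\max_a|\ip W{\one_{J_a}}|\geq z$ w.p.\ $cy^{-2K}$. Note that $z\geq2$.

If $y\leq2^L$, the Transfer Lemma needs at most $2^{CL}$ subjects. Take $L=\lfloor c_0\ln n\rfloor$ with a small constant $c_0>0$. For large $n$ we have $y\leq\ln n\leq2^L$, and the lemma applies with $B=\lfloor n/M\rfloor$. It gives, w.p.\ $cy^{-2K}$, an imbalance of at least
\[
c\lambda\sqrt{LMB}\geq c\,y\sqrt n\,(\ln n)^{\frac12-\frac1{2K}}.
\]

(b) Apply (a) with $n=2^m$ and $y=(m\ln m)^{1/(2K)}$ for all large $m$, and use the Stacking Rule. W.p.\ $c/(m\ln m)$, population $m$ yields a member of size between $2^{m-1}$ and $2^{m+1}$ with imbalance at least $c\sqrt{2^mm}\,(\ln m)^{1/(2K)}$. The events in the different populations are independent, and their probabilities have a divergent sum. By the Borel--Cantelli lemma, almost surely infinitely many of them occur.
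\end{proof}

\section{Sampling Lemma for $2d$-wise independent colorings}\label{sec:upper}
In this section $d\geq2$ and $q:=2d$. Let $H$ be a nonempty family with $\uidim(H)\leq d$ on a set $X$ of at most $n$ subjects. Let $\xi\in\R^X$ be any random vector such that
\begin{equation}\label{eq:moment}
\E|\ip a\xi|^q\leq|a|^q\qquad\text{for all }a\in\R^X,
\end{equation}
where $|a|$ is the Euclidean norm. Write $\xi(h)=\sum_{x\in h}\xi_x$.

The \emph{distance} between two sets is the size of their symmetric difference. A family is \emph{$\Delta$-separated} if all distances between its members exceed $\Delta$. For a collection $\cP$ of pairs of sets, put
\[
N(\cP):=\Bigl(\E\max_{(h,h')\in\cP}|\xi(h)-\xi(h')|^q\Bigr)^{1/q}.
\]
Let $\cP\cap Y$ be obtained by intersecting both sets of each pair with $Y$. Bounding a maximum by a sum gives $N(\bigcup_i\cP_i)^q\leq\sum_iN(\cP_i)^q$. In particular,
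\begin{equation}\label{eq:union}
N(\cP)^q\leq|\cP|\,\Delta^d\qquad\text{if all pairs in $\cP$ have distance at most }\Delta.
\end{equation}

The first two lemmas are versions of standard packing and chaining arguments \cite{Dud,VW}. They record the gain that comes from sets of nearly equal size.

\begin{lemma}\label{lem:pack}
Let $0<\delta,\eta\leq1$. If $F\subseteq H$ is $\delta n$-separated and the sizes of its members lie in an interval of length $\eta n$, then
\[
|F|\leq C(\eta+\sqrt\delta)\,\delta^{-d}\ln^d(e/\delta).
\]
\end{lemma}
\begin{proof}
Assume $|F|\geq2$, and put $m=100\,\delta^{-1}\ln|F|$. We claim that, on some set $Y$, the members of $F$ have distinct traces, whose sizes are at most $2m$ and lie in an interval of length $(\eta+\sqrt\delta)m$.

If $m\geq n$, take $Y=X$. Otherwise, put each subject in $Y$ independently with probability $m/n$. Two given traces coincide with probability at most $e^{-\delta m}=|F|^{-100}$. By Bernstein's inequality, $|h\cap Y|$ is farther than $\sqrt\delta\,m/2$ from its mean with probability at most $2e^{-\delta m/10}=2|F|^{-10}$. A union bound proves the claim.

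By the definition of the UI dimension,
\[
|F|\leq\bigl((\eta+\sqrt\delta)m+1\bigr)(2m+1)^{d-1}\leq C(\eta+\sqrt\delta)\,\delta^{-d}\ln^d|F|.
\]
This forces $\ln|F|\leq C\ln(e/\delta)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $F\subseteq H$ have diameter at most $\rho n$, where $0<\rho\leq1$, and let $Q\geq\max(|F|,2/\rho)$. Then
\[
N(F\times F)^q\leq C\sqrt\rho\,(\ln Q)^{3d}\,n^d.
\]
\end{lemma}
\begin{proof}
Assume that $F$ is nonempty. For $0\leq i\leq I:=\lceil\log_2Q\rceil$, let $\delta_i=2^{-i}\rho$, and let $F_i$ be a maximal $\delta_in$-separated subfamily of $F$. Then $F_0$ has one member, and $|F_i|\leq C\sqrt\rho\,\delta_i^{-d}\ln^dQ$ by Lemma \ref{lem:pack}.

Link each member of $F$ to a nearest member of $F_I$, and each member of $F_i$ to a nearest member of $F_{i-1}$. By \eqref{eq:union}, the first layer of links has $N\leq Q^{1/q}\sqrt{\rho n/Q}\leq\sqrt{\rho n}$. Each of the other $I$ layers has $N\leq C\rho^{1/(2q)}\sqrt{n\ln Q}$. By the triangle inequality, $N(F\times F)$ is at most twice the sum of these bounds.
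\end{proof}

At the exponent $q=2d$ all scales contribute alike to this sum. To remove the logarithms, we must save a power of $\delta$ at scale $\delta n$. We do so by induction on a second parameter.

\begin{definition}
The \textbf{breadth} of $H$ is the largest $s$ for which there are subjects $x_1,\dots,x_s$ and members $h_1,\dots,h_s$ with $x_i\in h_j$ exactly when $i=j$.
\end{definition}

The trace on $\{x_1,\dots,x_s\}$ has $s$ singletons, so the breadth is at most $2^{d-1}$. Passing to a subfamily or to a trace increases neither the breadth nor the UI dimension. Moreover, if $x\in g\in H$, then
\begin{equation}\label{eq:drop}
H_{g,x}:=\{h\setminus g:\ h\in H,\ x\notin h\}\quad\text{has smaller breadth than }H,
\end{equation}
since $x$ and $g$ can be appended to any configuration that witnesses the breadth of $H_{g,x}$.

\begin{lemma}[Power-Saving Lemma]\label{lem:save}
Let $\cP_\delta(H)$ consist of all pairs of members of $H$ at distance at most $\delta n$. Then $N(\cP_\delta(H))\leq C\delta^c\sqrt n$ for all $0<\delta\leq1$.
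\end{lemma}
\begin{proof}
We use induction on the breadth. There are at most $2^{d-1}$ steps, so the constants may deteriorate at each one. For breadth $0$, the only member is empty. Assume the lemma, with an exponent $\theta\in(0,1]$, for all smaller breadths.

\emph{Step 1: a single scale.} Let $\delta\leq1/2$, and let $F\subseteq H$ be $\delta n$-separated. For each $h\in F$ let $h^*\in H$ be at distance at most $2\delta n$ from $h$. We show that $\cP:=\{(h,h^*):h\in F\}$ satisfies
\begin{equation}\label{eq:scale}
N(\cP)\leq C\delta^c\sqrt n.
\end{equation}

Put $\eta=\delta^{\theta/5}\geq\sqrt\delta$ and $\Lambda=\ln(e/\delta)$. Split $\cP$ into at most $2/\eta$ \emph{classes} $\cP^i$, according to the condition $i\eta n\leq|h|<(i+1)\eta n$. By Lemma \ref{lem:pack},
\begin{equation}\label{eq:class}
|\cP^i|\leq C\eta\,\delta^{-d}\Lambda^d.
\end{equation}
In a pair of class $i$, both sets have size at least $(i-2)\eta n$, and their union has size less than $(i+3)\eta n$.

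Next we extract a chain from $H$. Start with $Z=X$, and scan the members $g$ of $H$ from the largest to the smallest. Whenever $|Z\setminus g|>\eta^3n$, \emph{select} $g$, put $X_g:=Z\setminus g$, and replace $Z$ by $Z\cap g$. The sets $X_g$ are disjoint, so at most $\eta^{-3}$ members are selected. For an integer $i$, let $Z_i$ be the value of $Z$ once exactly the members of size at least $i\eta n$ have been scanned. Then:
\begin{itemize}
\item $Z_i\subseteq Z_{i+1}$;
\item every member of size at least $i\eta n$ misses at most $\eta^3n$ subjects of $Z_i$;
\item $X\setminus Z_i$ is the union of the $X_g$ over the selected $g$ with $|g|\geq i\eta n$.
\end{itemize}
For class $i$, divide $X$ into an inner zone $Z_{i-2}$, a middle zone $Y_i:=Z_{i+4}\setminus Z_{i-2}$, and an outer zone $X\setminus Z_{i+4}$. Each difference $\xi(h)-\xi(h^*)$ is a sum of three terms, one for each zone. We bound their maxima separately.

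\emph{Inner zones.} On $Z_{i-2}$, the sets of class $i$ have diameter at most $2\eta^3n$. Apply Lemma \ref{lem:chain} to their traces, with $\rho=\min(1,2\eta^3)$ and $Q=C\delta^{-2d}$. This gives
\[
\sum_iN(\cP^i\cap Z_{i-2})^q\leq\frac2\eta\cdot C\eta^{3/2}\Lambda^{3d}n^d\leq C\sqrt\eta\,\Lambda^{3d}n^d.
\]

\emph{Middle zones.} Since the $Z_i$ form a chain, $\sum_i|Y_i|\leq6n$. If $|Y_i|\leq\sqrt\eta\,n$, apply Lemma \ref{lem:chain} on the population $Y_i$, with $\rho=1$ and the same $Q$. It gives $N(\cP^i\cap Y_i)^q\leq C\Lambda^{3d}|Y_i|^d$. There are at most $6/\sqrt\eta$ other classes, and for each of them \eqref{eq:union} and \eqref{eq:class} give $N(\cP^i\cap Y_i)^q\leq C\eta\Lambda^dn^d$. As $d\geq2$,
\[
\sum_iN(\cP^i\cap Y_i)^q\leq C\Lambda^{3d}(\sqrt\eta\,n)^{d-1}n+C\sqrt\eta\,\Lambda^dn^d\leq C\sqrt\eta\,\Lambda^{3d}n^d.
\]

\emph{Outer zones.} Fix a selected $g$, and let $\cP_g$ be the union of the classes with $(i+4)\eta n\leq|g|$. These are the classes whose outer zone contains $X_g$. For a pair in $\cP_g$, at least $\eta n$ subjects $x\in g$ lie outside both of its sets. For each such $x$, the trace of the pair on $X_g$ belongs to $\cP_{2\delta}(H_{g,x}\cap X_g)$, because $X_g$ is disjoint from $g$. Averaging over $x$, and using \eqref{eq:drop} and the induction hypothesis,
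\[
N(\cP_g\cap X_g)^q\leq\frac1{\eta n}\sum_{x\in g}N\bigl(\cP_{2\delta}(H_{g,x}\cap X_g)\bigr)^q\leq\frac1\eta\bigl(C\delta^\theta\sqrt n\bigr)^q.
\]
By the triangle inequality over the selected $g$, the outer zones contribute at most $C\eta^{-4}\delta^\theta\sqrt n=C\eta\sqrt n$ to $N(\cP)$.

The three zones together give $N(\cP)\leq C\eta^{1/(2q)}\Lambda^{3/2}\sqrt n$, which proves \eqref{eq:scale}.

\emph{Step 2: all scales.} For $i\geq0$, let $F_i$ be a maximal $2^{-i}n$-separated subfamily of $H$. Then $F_0$ has one member, $F_i=H$ for large $i$, and $|F_i|\leq C2^{di}(i+1)^d$. Link each member of $F_i$ to a nearest member of $F_{i-1}$. Let $h_{(i)}$ be the member of $F_i$ reached from $h$ along these links. Summing \eqref{eq:scale} over the scales finer than $2^{-i}$,
\[
N\bigl(\{(h,h_{(i)}):h\in H\}\bigr)\leq C2^{-ci}\sqrt n.
\]
Given $\delta$, choose $i$ with $2^{-i}\leq\delta^{1/4}<2^{1-i}$. For each value that $(h_{(i)},h'_{(i)})$ takes on $\cP_\delta(H)$, choose one representative pair $(h,h')\in\cP_\delta(H)$. There are at most $|F_i|^2$ representatives. The difference $\xi(h)-\xi(h')$ of any pair equals that of its representative, up to four terms of the form $\pm(\xi(g)-\xi(g_{(i)}))$. So by \eqref{eq:union},
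\[
N(\cP_\delta(H))\leq C2^{-ci}\sqrt n+|F_i|^{1/d}\sqrt{\delta n}\leq C\bigl(\delta^{c/4}+\delta^{1/4}\ln(e/\delta)\bigr)\sqrt n.
\]
This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
There are finitely many members of size at most $t$; assume that there is at least one. Let $X$ be their union, and take a minimal subcollection with the same union. Each of its sets has a subject that lies in no other, so the number of these sets is at most the breadth. Hence $|X|\leq n:=2^{d-1}t$.

Under $2d$-wise independence, the $q$-th moment of $\sum_xa_x(\one_{x\text{ red}}-p)$ is the same as under full independence. By Hoeffding's inequality it is at most $C|a|^q$. So a constant multiple of the centered coloring satisfies \eqref{eq:moment}. Apply Lemma \ref{lem:save} with $\delta=1$ to the members of size at most $t$, and apply \eqref{eq:moment} to one fixed such member.
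\end{proof}

\section{The failure probability}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k<\max(4,2d)$. If $d\geq2$, then $k\leq2d-1$, and Theorem \ref{thm:lower}(b) gives $\fail_{d,k}(t)=1$ for every $t$. If $d=1$, then $k\leq3$. Stack the chains of Example \ref{ex:chain}. Almost surely, arbitrarily large members have imbalance at least $c\sqrt{|h|}\ln|h|$, so again $\fail_{d,k}(t)=1$.

Now let $r:=\lfloor k/2\rfloor\geq\max(2,d)$. Apply Theorem \ref{thm:upper} with $r$ in place of $d$. By Markov's inequality, the probability of a violation with $2^m\leq|h|<2^{m+1}$ is at most $Cm^{-r}$. Summing over $m\geq\lfloor\log_2t\rfloor$ gives the upper bound.

For the lower bound, stack the single sets of Example \ref{ex:single}, with $n=2^m$ and $y=C_1\sqrt m$ for a large constant $C_1$. For all large $m$, population $m$ causes a violation w.p.\ $cm^{-r}$, independently of the others. The violating set has size at least $t$ when $m\geq1+\log_2t$. So \eqref{eq:bad} holds w.p.\ $1-\exp(-c(\ln t)^{1-r})$, which has the required order.
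\end{proof}

\begin{remark}
The lemma of \cite{SH} holds more generally for \emph{$d$-bounded} families, in which the count $(j+1)^{d-1}$ is imposed on $H$ but not on its traces. For these, no fixed $k$ is enough. Take disjoint sets, one of each large size $n$; this family is $1$-bounded. Color them independently as in Example \ref{ex:single}, with $y=C_1\sqrt{\ln n}$. Since $\sum_n(\ln n)^{-r}$ diverges, the bound almost surely fails infinitely often. So the quantifier over traces, introduced in \cite{SH} for the sake of unions and intersections, is also what makes limited independence sufficient.
\end{remark}

We have not optimized the dependence of the constants on $d$. We also do not claim that Theorem \ref{thm:lower} gives the largest possible imbalance below the threshold.

\section{Related Work in Pseudorandomness and Discrepancy}
\subsection{Limited independence and maximal inequalities}
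The closest earlier results concern chains, which are the case $d=1$. Braverman et al.\ \cite{BCINWW} showed that a $4$-wise independent random walk of length $n$ has expected maximum $O(\sqrt n)$. Narayanan \cite{Nar} extended this to higher moments, and constructed pairwise and (in the journal version) $3$-wise independent walks with expected maximum of order $\sqrt n\ln n$. For orthogonal series this loss of a logarithm goes back to Menshov \cite{Men}, and Example \ref{ex:chain} is a form of his example. The idea of collecting an equal contribution from each of $\ln n$ scales comes from there too.

The limits of tail bounds for a single $k$-wise independent sum are studied by Bun and Steinke \cite{BS}. Chaining under a moment assumption is classical; see \cite[Section 2.2]{VW}, which is also the source of the representative pairs in Step 2 of Lemma \ref{lem:save}. Recently, Suzuki \cite{Suz} used moment bounds and covering numbers to control the star discrepancy of $k$-wise independent points, with $k$ growing with the dimension and the accuracy.

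Repairing a distribution by mixing it with a correcting one is a standard device \cite{OZ,Nar}. A single application of the $L^2$ correction of \cite{OZ} would be too expensive in the Hidden-Path Lemma, as it would cost a factor exponential in $L$. The product densities $\rho$ bring the cost down to $O(y^{2K})$. This precision is needed, since the series in the proof of Theorem \ref{thm:lower}(b) only just diverges.

\subsection{UI dimension and the shatter function}
The breadth is the star number of Hanneke and Yang \cite{HY}, centered at the empty set. Its boundedness in non-archimedean linear geometry, which motivated the Code Rule, appears in Chernikov and Mennen \cite{CM}. Packing bounds that depend on the sizes of the sets appear in Ezra \cite{Ezr}.

The \emph{shatter function} of a family is the largest total number of members in a trace on $m$ subjects. In Theorem \ref{thm:upper}, the UI dimension cannot be replaced by a shatter function $O(m^d)$, even together with bounded breadth. Indeed, the sets \eqref{eq:family} are the supports of a coset of a code with $K$ generators. In the proof of the Code Rule, the words of such a coset that vanish at $x$, if there are any, form a coset of a code with $K-1$ generators. By induction, a trace on $m$ subjects has at most $\sum_{i\leq K}\binom mi$ members. For $K=d\geq2$, Theorem \ref{thm:lower}(a) shows that even $(2d+1)$-wise independence does not give imbalance $O(\sqrt n)$ on these families.

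A similar separation holds for deterministic colorings. Matou\v{s}ek \cite{Mat} proved that a family on $n$ subjects with shatter function $O(m^d)$, $d>1$, has discrepancy $O(n^{1/2-1/(2d)})$, and this is tight for half-spaces. For the UI dimension it is not tight for any $d\geq2$.

\begin{corollary}\label{cor:disc}
Let $d\geq2$ and $p=1/2$. Every family $H$ on $n$ subjects with $\uidim(H)\leq d$ has a coloring in which all imbalances are at most $Cn^{\frac12-\frac1{2d}-c}$.
\end{corollary}
\begin{proof}
Let $A$ be the incidence matrix, with a row for each member, and let $\|\cdot\|_*$ be the sum of the singular values. By \cite{MNT}, some coloring has all imbalances $O(\gamma_2(A)\sqrt{\ln(2|H|)})$. Here $\gamma_2(A)$ is the maximum of $\|P^{1/2}AQ^{1/2}\|_*$ over nonnegative diagonal matrices $P,Q$ of trace $1$.

Fix $P$, and take $F_i$ and $h_{(i)}$ from Step 2 of Lemma \ref{lem:save}. For $i\geq1$, let $A_i$ have the rows $\one_{h_{(i)}}-\one_{h_{(i-1)}}$. Merging equal rows of $A_i$ and adding their weights does not change the singular values of $P^{1/2}A_i$. So consider its distinct rows $v_1,\dots,v_m$, where $m\leq|F_i|$, with weights $P_1,\dots,P_m$. The singular value decomposition gives vectors $w_j$ with $\sum_j\ip a{w_j}^2\leq|a|^2$ for all $a$, and
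\[
\|P^{1/2}A_i\|_*=\sum_j\sqrt{P_j}\,\ip{v_j}{w_j}\leq m^{\frac12-\frac1q}\Bigl(\sum_j|\ip{v_j}{w_j}|^q\Bigr)^{1/q}.
\]
The random vector $\xi=m^{1/q}w_j$, with $j$ uniform, satisfies \eqref{eq:moment}. By Lemma \ref{lem:save}, the last factor is at most $C2^{-ci}\sqrt n$. Hence $\|P^{1/2}A_i\|_*\leq C2^{i(d'-1)/2}\sqrt n$ for some $d'\in(1,d)$ that depends only on $d$.

The rows $\one_{h_{(0)}}$ are all equal and contribute at most $\sqrt n$. The rows $\one_h-\one_{h_{(I)}}$ have squared length at most $2^{1-I}n$ and span at most $n$ dimensions, so they contribute at most $C2^{-I/2}n$. Choosing $2^I$ within a factor $2$ of $n^{1/d'}$ gives
\[
\|P^{1/2}A\|_*\leq Cn^{\zeta}\sqrt n,\qquad\zeta:=\tfrac12-\tfrac1{2d'}>0.
\]
The same bound holds for every trace, with its own number of subjects. Now sort the columns by decreasing weight in $Q$. Those with ranks in $[2^i,2^{i+1})$ number at most $2^i$ and have weights at most $2^{-i}$, so they contribute at most $C2^{i\zeta}$. Summing over $i$ gives $\gamma_2(A)\leq Cn^\zeta$. Since $|H|\leq(n+1)^d$ and $d'<d$, the corollary follows.
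\end{proof}

\end{document}
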